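# Tensor Ring Completion by Balanced Unfoldings Needs $nr^4$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Liu, Liu and Zhu complete a $d$-order tensor of size $n\times\dots\times n$ and tensor ring (TR) rank $[r,\dots,r]$ from about $n^{\lceil d/2\rceil}r^2$ entries by penalizing the nuclear norms of its balanced circular unfoldings. The ring has only about $dnr^2$ degrees of freedom. We determine how much of this gap can be closed by changing the penalty. For fixed $d\ge4$, Gaussian TR factors and $n\gtrsim r^2\ln(2r)$, every concave penalty on the singular values of these unfoldings needs on the order of $nr^4+n\ln n$ samples, and minimizing the sum of their ranks succeeds at this order. If circular unfoldings of all lengths are allowed and $d\ge5$, the exact order is $nr^2+r^6+n\ln n$.

## 1. Introduction

A low-rank tensor has far fewer parameters than entries, so a small sample may determine it. Many completion methods never form the decomposition. They reshape the tensor into several matrices and penalize the singular values of those matrices.

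The cost of this shortcut depends on the decomposition. For Tucker rank $[r,\dots,r]$, Mu et al. [2] show that the sum of nuclear norms needs on the order of $rn^{d-1}$ Gaussian measurements. Minimizing the unfolding ranks needs only $O(r^d+dnr)$, the number of parameters. The loss there comes entirely from convex relaxation, a phenomenon studied in general in [3]. For generic tensors of constant CP rank, Hamaguchi and Tanigawa [4] show that $(1+o(1))n\ln n$ random entries determine the tensor.

For TR decomposition, circular unfoldings were introduced in [5]. Huang et al. [1] use the balanced ones and state a guarantee of $O(n^{\lceil d/2\rceil}r^2\ln^7 n)$ samples. They compare it with the $dnr^2-dr^2+1$ degrees of freedom and leave its improvement as future work. Qiu et al. [6] obtain the same rate with one logarithm for noisy completion, and relate the gap to the convex surrogate. A nonconvex surrogate for the same ranks is proposed in [7].

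We show that, unlike in the Tucker case, giving up convexity does not close the gap. The best penalty on balanced unfoldings needs $\Theta(nr^4+n\ln n)$ entries. To our knowledge, neither the lower nor the upper bound was known. The upper bound requires measuring the class of *all* tensors whose balanced unfoldings have rank at most $R$. The closest earlier result is a rank inequality of Cadney et al. [8], which implies that $O(nR^2+R^6)$ parameters describe this class. We bound its Vapnik–Chervonenkis (VC) dimension by $O(nR^2+R^3\ln R)$, which is sharp almost up to the critical state $R=n$.

Section 2 fixes notation and Section 3 states the results. Section 4 derives them from three lemmas, and Section 5 concludes. The lemmas are proved in the appendices.

## 2. Notations and Preliminaries

### 2.1 Notations

A tensor $\mathcal X$ of order $d\ge4$ has entries $\mathcal X(x)$, $x\in[n]^d$. A *word* on a set $J$ of modes is an element of $[n]^J$. The unfolding $\mathbf X_J$ has its rows indexed by these words. The *slice* $(p,a)$ is $\{x:x_p=a\}$. A *plane* is obtained by fixing all but two coordinates. The letter $C$ denotes absolute constants, and $c_d,C_d$ denote positive constants depending only on $d$.

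An *arc* is a set of cyclically consecutive modes. With $l=\lceil d/2\rceil$, put
$$\mathfrak B=\{\{i,\dots,i+l-1\}:1\le i\le l\},\qquad \mathfrak A_s=\{\text{arcs }J:s\le|J|\le d-s\}.$$
Then $\mathfrak B\subset\mathfrak A_2\subset\mathfrak A_1$, and $\mathfrak B$ is the balanced family of [1].

A *half* is an arc of $l$ modes in $\mathbb Z_{2l}$. For odd $d$, this refers to the tensor with an extra mode $2l$ of size one. Up to transposition, the unfoldings along halves are exactly those in $\mathfrak B$. Any two modes are separated by a half.

The set $\Omega$ consists of $m$ independent uniform draws from $[n]^d$.

### 2.2 Tensor Ring Decomposition

A TR tensor of rank $[r,\dots,r]$ has the form
$$\mathcal T(x)=\operatorname{tr}\big(\mathbf G^{(1)}_{x_1}\cdots\mathbf G^{(d)}_{x_d}\big),\qquad \mathbf G^{(p)}_a\in\mathbb R^{r\times r}.$$
The extra mode, if present, carries the identity matrix. We call $\mathcal T$ *generic* if the $dnr^2$ entries of its factors are algebraically independent over $\mathbb Q$. I.i.d. Gaussian factors, as in the experiments of [1], are almost surely generic.

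For an arc $J$, let $V_J$ be the span of the $r^2$ entries of the ordered product $\prod_{p\in J}\mathbf G^{(p)}_{x_p}$, viewed as functions of the word on $J$. It contains the columns of $\mathbf T_J$, so $\operatorname{rank}\mathbf T_J\le r^2$.

### 2.3 Two Standard Facts

**(F1)** Suppose $t$ polynomials have degree at most $D_1$ in one group of $K_1$ variables, and at most $D_2$ in the remaining $K_2$ variables. Then they have at most $\binom{tD_1+K_1}{K_1}\binom{tD_2+K_2}{K_2}$ zero patterns.

This is the argument of [9]. For each pattern, multiply the polynomials that do not vanish in it. Evaluating these products at points realizing the patterns gives a triangular matrix with nonzero diagonal, so the products are linearly independent.

**(F2)** Let a class of sets have VC dimension $v$, and take at least $C(v+\ln(1/\theta))/\varepsilon^2$ independent draws. With probability at least $1-\theta$, the empirical frequency of every set in the class is within $\varepsilon$ of its probability [10, Chapter 4].

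## 3. Main Result

A *penalty* is a nonzero, nondecreasing, concave function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. Write $\varphi(\mathbf M)=\sum_k\varphi(\sigma_k(\mathbf M))$, where $\sigma_k$ are the singular values. For a family $\mathfrak J$ of arcs, consider
$$\min_{\mathcal X}\ \sum_{J\in\mathfrak J}\varphi_J(\mathbf X_J)\quad\text{s.t.}\quad \mathcal X=\mathcal T\text{ on }\Omega.\tag{1}$$
The balanced model of [1] is $\mathfrak J=\mathfrak B$ with $\varphi_J(\sigma)=w_J\sigma$. Other examples are $\sigma^q$ with $0<q<1$, $\ln(1+\sigma/a)$, $\min(\sigma,a)$, and the *rank penalty* $1_{\sigma>0}$.

Let $E(\mathcal X)=\{x:\mathcal X(x)\ne\mathcal T(x)\}$ be the error set of $\mathcal X$.

**Lemma 1 (Capacity).** *Fix any tensor $\mathcal T$ and an integer $R\ge2$. Consider the sets $E(\mathcal X)$ with $\operatorname{rank}\mathbf X_J\le R$ for all $J\in\mathfrak J$. Their VC dimension is at most $C_d(nR^2+R^3\ln R)$ for $\mathfrak J=\mathfrak B$, and at most $C_d(nR+R^3)$ for $\mathfrak J=\mathfrak A_1$.*

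The term $nR^2$ cannot be removed when $R\le n$. Take a tensor that depends on three consecutive modes and is supported on $R$ values of each outer one. It has $nR^2$ free entries and rank at most $R$ on all of $\mathfrak A_2$. Tensors of this kind give the lower bound.

**Theorem 1 (Lower bound).** *Let $10\le\rho\le n$, and let $\mathcal T\neq0$ satisfy $\|\mathcal T\|_F^2\ge\rho\|\mathbf T_J\|_2^2$ for all $J\in\mathfrak J$. Assume one of the following:*

*(a) $\mathfrak J\subset\mathfrak A_2$ and $\kappa=n\rho^2$;*

*(b) $\mathfrak J\subset\mathfrak A_1$, $d\ge5$ and $\kappa=n\rho+\rho^3$.*

*With probability at least $1-Cm/\kappa$, there is a feasible $\mathcal X$ such that $\varphi(\mathbf X_J)\le\frac12\varphi(\mathbf T_J)$ for every $J\in\mathfrak J$ and every penalty $\varphi$.*

One competitor defeats all penalties at once, so tuning them to the data cannot help.

**Theorem 2 (Upper bound).** *Let $\mathcal T$ be a generic TR tensor with $n\ge C_dr^2$. With probability at least $1-1/n$, it is the unique solution of (1) with the rank penalty, provided that*

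*(a) $\mathfrak J=\mathfrak B$ and $m\ge C_d(nr^4+r^6\ln(2r)+n\ln n)$, or*

*(b) $\mathfrak J=\mathfrak A_1$ and $m\ge C_d(nr^2+r^6+n\ln n)$.*

**Corollary 1 (Exact order).** *Let the TR factors have i.i.d. centered Gaussian entries, and let $n\ge C_dr^2\ln(2r)$. Put*
$$m_*=\begin{cases}nr^4+n\ln n,&\mathfrak J=\mathfrak B,\ d\ge4,\\ nr^2+r^6+n\ln n,&\mathfrak J=\mathfrak A_1,\ d\ge5.\end{cases}$$
*If $m\le c_dm_*$, then with probability at least $0.99$ no choice of penalties makes $\mathcal T$ the unique solution of (1). If $m\ge C_dm_*$, the rank penalty does so with probability at least $1-1/n$.*

By Theorem 1(a), adding arcs of lengths $2,\dots,d-2$ does not lower the order $nr^4$. Any gain requires single-mode unfoldings, which are the least balanced ones. Even with them, the order exceeds the degrees of freedom once $r^4\gg n$.

## 4. Architecture of the Proof

### 4.1 The Lower Bound

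**Lemma 2 (Interpolation).** *In either case of Theorem 1, with probability at least $1-Cm/\kappa$ there is a feasible $\mathcal X$ with $\|\mathcal X\|_F^2\le\frac12\|\mathcal T\|_F^2$ and $\operatorname{rank}\mathbf X_J\le\rho/2$ for all $J\in\mathfrak J$.*

**Proof of Theorem 1.** Put $\tau=\|\mathcal T\|_F/\sqrt\rho$. Each singular value $\sigma$ of $\mathbf T_J$ is at most $\tau$, so concavity gives $\varphi(\sigma)\ge(\sigma/\tau)^2\varphi(\tau)$. Summing gives $\varphi(\mathbf T_J)\ge\rho\varphi(\tau)$.

Take $\mathcal X$ from Lemma 2. By Cauchy–Schwarz, $\|\mathbf X_J\|_*\le\rho\tau/2$. A supporting line at $\tau$ gives $\varphi(\sigma)\le a+b\sigma$, with $a,b\ge0$ and $a+b\tau=\varphi(\tau)$. Summing over the nonzero singular values gives $\varphi(\mathbf X_J)\le\rho\varphi(\tau)/2$. ∎

### 4.2 The Upper Bound

Put $R=r^2$, $\delta=10^{-3}$ and $\eta=(\delta/6)^d$.

**Lemma 3 (Localization of errors).** *Let $\mathcal T$ be generic, $n\ge1000R$ and $E=E(\mathcal X)$.*

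*(a) If on some plane $\mathcal X$ has rank at most $R$ and $E$ has density at most $\delta/2$, then that rank equals $R$.*

*(b) If $\mathcal X$ has rank at most $R$ on every plane and $E$ has density less than $\eta$ in $[n]^d$, then every point of $E$ lies in a slice where $E$ has density at least $\eta$.*

**Proof of Theorem 2.** Put $\gamma=\eta/2$ and $\varepsilon=\gamma\eta/d$.

*Step 1: spaces containing the slices.* For each mode $p$ we define a space $L_p$ of functions of the other coordinates. In case (a), set $L_p=V_A\otimes V_{A'}$, where
$$A=\{p+1,\dots,p+l\},\qquad A'=\{p-l+1,\dots,p-1\}\pmod{2l}.$$
In case (b), set $L_p=V_{[d]\setminus\{p\}}$. The dimension is at most $R^2$ in case (a) and $R$ in case (b). In both cases $L_p$ contains every slice $(p,a)$ of $\mathcal T$.

Along any coordinate line, a member of $L_p$ lies in the column space of a generic $n\times R$ matrix. It therefore vanishes on that line or has fewer than $R$ zeros there. By induction on the number of coordinates, the support of a nonzero member has density at least $(1-R/n)^{d-1}\ge0.9$.

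*Step 2: three sampling events.* Count draws with multiplicity. With probability at least $1-1/n$, all of the following hold.

1. Every feasible $\mathcal X$ with $\operatorname{rank}\mathbf X_J\le|\mathfrak J|R$ for all $J\in\mathfrak J$ has error density at most $\varepsilon$.
2. Each slice $(p,a)$ contains at least $m/(2n)$ draws, and each nonzero member of $L_p$ is nonzero at more than half of them.
3. For every set of $s$ slices with $1\le s\le\gamma n$, fewer than $sm/(4dn)$ draws lie in two or more of them.

The first event follows from Lemma 1 and (F2). For the second, use the Chernoff bound and then apply (F2) within each slice. The relevant VC dimension is $O(\dim L_p)$ by (F1).

For the third, a draw lies in two of the slices with probability at most $(s/n)^2$. With $t=sm/(4dn)$, the probability of at least $t$ such draws is at most $(4eds/n)^t\le e^{-t}$. A union bound over $s$ and the at most $(dn)^s$ sets suffices, since $m\ge C_dn\ln n$.

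*Step 3: the errors lie in few slices.* Let $\mathcal X$ be feasible with $\sum_J\operatorname{rank}\mathbf X_J\le|\mathfrak J|R$. We must show $\mathcal X=\mathcal T$. By event 1, its error density is at most $\varepsilon$.

Given $J\in\mathfrak J$, choose modes $p\in J$ and $q\notin J$. Some plane in directions $p,q$ has error density at most $\varepsilon$, and it is a submatrix of $\mathbf X_J$. Lemma 3(a) gives $\operatorname{rank}\mathbf X_J\ge R$. Hence all these ranks equal $R$, and $\mathcal X$ has rank at most $R$ on every plane.

Call a slice *heavy* if its error density is at least $\eta$. There are at most $d\varepsilon n/\eta=\gamma n$ heavy slices. Let $B_p$ be the set of $a$ for which $(p,a)$ is not heavy. By Lemma 3(b), $\mathcal X=\mathcal T$ on the box $B_1\times\dots\times B_d$.

*Step 4: no slice is heavy.* Let $J$ be an arc with $\operatorname{rank}\mathbf X_J=R$. The submatrix of $\mathbf X_J$ given by the box agrees with $\mathbf T_J$. It has rank $R$, because it contains a large block of a generic plane (see Appendix C). Thus every column of $\mathbf X_J$ agrees on $\prod_{q\in J}B_q$ with a member of $V_J$.

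It follows that every slice $(p,a)$ of $\mathcal X$ agrees on $\prod_{q\ne p}B_q$ with a member of $L_p$. In case (b), take $J=[d]\setminus\{p\}$. In case (a), take the halves $A$ and $\{p-l\}\cup A'$, and note that fixing $x_{p-l}$ in a member of $V_{\{p-l\}\cup A'}$ gives a member of $V_{A'}$.

Suppose there are heavy slices. By event 3, one of them, say $(p,a)$, has fewer than $m/(4n)$ draws lying in another heavy slice. At its other draws, which are more than half, $\mathcal X-\mathcal T$ vanishes and agrees with one fixed $f\in L_p$. Event 2 gives $f=0$.

All errors in $(p,a)$ therefore lie in other heavy slices, and have density at most $\gamma<\eta$ in $(p,a)$. This is a contradiction. So the box is all of $[n]^d$, and $\mathcal X=\mathcal T$. ∎

### 4.3 Gaussian Factors

**Proof of Corollary 1.** Sufficiency is Theorem 2.

If $m\le\frac12n\ln n$, some slice is unobserved with probability $1-o(1)$, by the coupon collector bound. Setting that slice to zero gives another feasible tensor and increases no singular value of any unfolding.

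Now let $\frac12n\ln n<m\le c_dm_*$ with $c_d\le1/4$. Then $n\ln n\le m_*/2$, which forces $r$ to be large. The tensor $\mathcal T$ is the image of the tensor of the form $\operatorname{tr}(\mathbf M_1\cdots\mathbf M_d)$ under $d$ Gaussian $n\times r^2$ matrices. Each arc unfolding of that tensor has $r^2$ equal nonzero singular values.

For $n\ge36r^2$, each Gaussian matrix has condition number at most $2$ with probability at least $1-2e^{-n/72}$ [11, Theorem II.13]. So Theorem 1 applies with $\rho=4^{-d}r^2\ge10$. Choosing $c_d$ small completes the proof. ∎

## 5. Conclusion

A change of penalty can lower the sample size of the balanced model of [1] from about $n^{\lceil d/2\rceil}r^2$ to the order $nr^4+n\ln n$, and no further. For $r^4\ge\ln n$, this is a factor of order $r^2$ above the degrees of freedom.

These results concern sample size only: we give no efficient algorithm for rank minimization. The constants depend on $d$, and the lower bound does not apply to methods that fit the TR factors directly.

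## Appendix A. Proof of Lemma 1

### A.1 Counting leading words

Order words lexicographically. The *leading word* of a nonzero tensor is the first word at which it is nonzero. The dimension of a subspace equals the number of leading words of its members. The leading word of an outer product is the union of the leading words of its factors.

**Claim 1.** *Let all $2l$ modes have size at most $n$. For each half $H$, let $D_H$ be a space of tensors on $H$ with $\dim D_H\le R$. Write $*$ for the full space on the remaining modes. Then*
$$W=\bigcap_H\,(D_H\otimes *+*\otimes D_{H^c})\quad\text{has}\quad\dim W\le2l\,nR^2.$$

*Proof.* Let $S_H$ be the set of leading words of $D_H$. Every $x$ with $x|_H\in S_H$ or $x|_{H^c}\in S_{H^c}$ is a leading word of $D_H\otimes *+*\otimes D_{H^c}$. A dimension count shows that there are no others.

Write $H_i=\{i,\dots,i+l-1\}$. For a leading word $x$ of $W$, the set $I=\{i\in\mathbb Z_{2l}:x|_{H_i}\in S_{H_i}\}$ meets every pair $\{i,i+l\}$.

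Some $i$ has both $i\in I$ and $i+l+1\in I$. Otherwise $i\in I$ would imply $i+1\in I$, so $I=\mathbb Z_{2l}$, a contradiction. The halves $H_i$ and $H_{i+l+1}$ cover all modes but one. There are thus at most $nR^2$ words for each $i$. ∎

### A.2 Two crossing unfoldings

**Claim 2.** *Let $\mathcal Z$ have order four, with $\operatorname{rank}\mathbf Z_{12}\le R$ and $\operatorname{rank}\mathbf Z_{23}\le R$. There are orthogonal projections $P_1,P_3$ of rank at most $R$, acting on modes $1$ and $3$, with $(I-P_1)(I-P_3)\mathcal Z=0$.*

The proof combines the entropy argument of [8], the minimal-norm idea of Kempf and Ness [12], and an argument of Flanders [13].

*Proof.* Let $\mathscr M$ be the space of matrices obtained by contracting $\mathcal Z$ with linear functionals $\omega$ on modes $2,4$. Let $\mathbf M_0=\omega(\mathcal Z)$ have the largest rank $t$ in $\mathscr M$. We may assume $t\ge1$. We first show $t\le R$.

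Linear maps on modes $1$ and $3$ reduce their sizes to $t$ and turn $\mathbf M_0$ into the identity. Hence the closed set
$$\{\mathcal Y:\det\omega(\mathcal Y)=1,\ \operatorname{rank}\mathbf Y_{12}\le R,\ \operatorname{rank}\mathbf Y_{23}\le R\}$$
is nonempty. It is invariant under $\mathrm{SL}_t$ acting on mode $1$ or mode $3$. Let $\mathcal Y$ be a point of smallest norm. Differentiating along these actions shows that $\mathbf Y_1\mathbf Y_1^{\mathrm T}$ and $\mathbf Y_3\mathbf Y_3^{\mathrm T}$ are multiples of the identity.

Let $S(J)$ be the entropy of the normalized squared singular values of $\mathbf Y_J$. Weak monotonicity of quantum entropy [14] states that $S(1)+S(3)\le S(12)+S(23)$. Thus $2\ln t\le2\ln R$.

Now choose bases in which $\mathbf M_0=\operatorname{diag}(\mathbf I_t,0)$. For $\mathbf M\in\mathscr M$ and $i,j>t$, the minor of $s\mathbf M_0+\mathbf M$ on rows $[t]\cup\{i\}$ and columns $[t]\cup\{j\}$ vanishes for all $s$. Its coefficient of $s^t$ is $M_{ij}$, so $M_{ij}=0$. The projections onto the column and row spaces of $\mathbf M_0$ have the required property. ∎

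### A.3 Order six

**Claim 3.** *There is a family of at most $R^{CR^3}$ polynomial maps $z\mapsto(\mathcal B_1(z),\dots,\mathcal B_{R^2}(z))$, in $CR^3$ variables and of degree at most $R^C$, with the following property. Let $\mathcal Z\in\mathbb R^{n\times R\times\dots\times R}$ have order six, with balanced unfoldings of rank at most $R$. Then for some map and some $z$, every slice $\mathcal Z(a,\cdot)$ lies in the span of the $\mathcal B_\mu(z)$.*

*Proof.* We use the following form of Cramer's rule twice. Let a symmetric $N\times N$ matrix have nullity at most $v$. Deleting a suitable set of at most $v$ indices leaves a nonsingular principal submatrix of the same rank. Given that set, for which there are at most $(N+1)^v$ choices, a basis of the kernel is polynomial of degree at most $N$ in the matrix entries.

Let $U_{234}$ and $U_{456}$ be the column spaces of $\mathbf Z_{234}$ and $\mathbf Z_{456}$. Each is spanned by $R$ columns. We can therefore restrict mode $1$ to $2R$ indices, with repetition allowed, without changing either space. Call the result $\mathcal Z'$.

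*Describing $\mathcal Z'$.* For $i=1,2,3$, put $H=\{i,i+1,i+2\}$. Apply Claim 2 to the four groups of modes
$$\{i,i+1\},\quad\{i+2\},\quad\{i+3,i+4\},\quad\{i+5\}.$$
We obtain projections $P,P'$ on the first and third groups with
$$\mathcal Z'=P\mathcal Z'+P'(I-P)\mathcal Z'.$$
Both terms have rank at most $R$ across $H$. Let $D_H$ be the column space of the first term's unfolding along $H$, and $D_{H^c}$ that of the second term's along $H^c$. Then $\mathcal Z'$ lies in the space $W$ of Claim 1, and $\dim W\le12R^3$.

Since $D_H\subset\operatorname{im}P\otimes *$, it has an orthonormal basis of the form $(\mathbf U\otimes\mathbf I)\mathbf D$, where $\mathbf U$ and $\mathbf D$ have $O(R^3)$ entries. Here and below, bases are padded with zero columns. The same holds for $D_{H^c}$.

Write $\Pi$ for orthogonal projections. Then $W$ is the kernel of
$$\sum_{H}(I-\Pi_{D_H})\otimes(I-\Pi_{D_{H^c}}),$$
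whose entries are polynomials of bounded degree in these $O(R^3)$ variables. Cramer's rule, with $12R^3$ further coefficients, expresses $\mathcal Z'$ as a polynomial of degree $R^{O(1)}$.

*Describing the slices.* Every slice of $\mathcal Z$ lies in $L=(U_{234}\otimes *)\cap(*\otimes U_{456})$. A leading word of $L$ restricts to leading words of both $U_{234}$ and $U_{456}$, so $\dim L\le R^2$.

An orthonormal basis of either space consists of $R$ chosen columns of an unfolding of $\mathcal Z'$, multiplied by an $R\times R$ matrix of new variables. Also, $L$ is the kernel of $(I-\Pi_{U_{234}})+(I-\Pi_{U_{456}})$. Cramer's rule now gives the $\mathcal B_\mu$. The discrete choices number at most $R^{CR^3}$ in total. ∎

### A.4 Reduction to order six

We use cross interpolation, as in [15], but along crossing unfoldings. Let all balanced unfoldings of $\mathcal X$ have rank at most $R$. For each half $H$, choose words $s_H^1,\dots,s_H^R$ whose rows span the row space of $\mathbf X_H$. There are $R\times R$ matrices $\mathbf Q_H$ such that, for words $w$ on $H$ and $w'$ on $H^c$,
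$$\mathcal X(w,w')=\sum_{k,k'}\mathcal X(w,s^k_{H^c})\,\mathbf Q_H(k,k')\,\mathcal X(s_H^{k'},w').\tag{2}$$

A *state* consists of consecutive arcs $J,M,H$ that partition the cycle in either direction, with $H$ a half, together with words $u^1,\dots,u^R$ on $M$. Empty arcs are allowed. Its value is
$$F(x_J;i,j)=\mathcal X(x_J,u^i,s_H^j).$$
By (2), $\mathcal X$ is a bilinear expression in two states with $M=\emptyset$.

Given a state with $J\neq\emptyset$, let $p$ be the last mode of $J$. Let $M'$ be the first $|J|-1$ modes of $H$. Then $H'=\{p\}\cup M\cup M'$ is a half. Split $H'^c$ into the three arcs $N_1,N_2,N_3$ opposite to $\{p\},M,M'$, and define
$$\mathcal Z(a,i,j,k_1,k_2,k_3)=\mathcal X\big(a,\ u^i,\ s_H^j|_{M'},\ s^{k_1}_{H'^c}|_{N_1},\ s^{k_2}_{H'^c}|_{N_2},\ s^{k_3}_{H'^c}|_{N_3}\big).$$
Any three consecutive arcs among these six form a half, so Claim 3 applies to $\mathcal Z$. Equation (2) for $H'$ gives
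$$F(x_J;i,j)=\sum_{k,k'}\mathcal Z(x_p,i,j,k,k,k)\,\mathbf Q_{H'}(k,k')\,F'(x_{J\setminus\{p\}};j,k').$$
Here $F'$ is the value of the state $(J\setminus\{p\},\,H\setminus M',\,H')$, which runs in the opposite direction and has words $s_H^j|_{H\setminus M'}$. After $l$ steps the first arc is empty, and the value is an $R\times R$ matrix.

Thus $\mathcal X$ is multilinear in $2l$ tensors $\mathcal Z$ and $O(d)$ matrices of size $R\times R$. Expand each slice of each $\mathcal Z$ by Claim 3. Then $\mathcal X$ lies in the image of one of at most $R^{C_dR^3}$ polynomial maps. Each has degree $D_1\le C_d$ in $K_1\le C_dnR^2$ variables, and degree $D_2\le R^{C_d}$ in $K_2\le C_dR^3$ others.

### A.5 The VC dimension

If $t$ positions are shattered, (F1) applied to the polynomials $\mathcal X(x)-\mathcal T(x)$ gives
$$2^t\le R^{C_dR^3}\binom{tD_1+K_1}{K_1}\binom{tD_2+K_2}{K_2}.$$
Since $\ln\binom{tD+K}{K}\le K\ln(10eD)+t/10$, we get $t\le C_d(nR^2+R^3\ln R)$.

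For $\mathfrak A_1$, the tensor has a Tucker decomposition with $n\times R$ factors. The core has rank at most $R$ across each set $\{1,\dots,p\}$, so it is a tensor train of rank at most $R$. This is a polynomial map of degree $2d$ in at most $d(nR+R^3)$ variables, and the same count applies. ∎

## Appendix B. Proof of Lemma 2

We store the observed values in two hash tables. The use of a sparse random graph for this purpose comes from [16].

Put $k=\lfloor\rho/10\rfloor\ge\rho/20$, and fix $h:[n]\to[k]$ with fibers of size at most $2n/k$. Write $h_p=h(x_p)$. For $d\ge5$ we use the following pairs of maps, whose ranges are regarded as disjoint.

| Case | $c(x)$ | $c'(x)$ | $K$ |
|---|---|---|---|
| (a) | $(h_1,x_2,h_3)$ | $(h_3,x_4,h_5)$ | $nk^2$ |
| (b), $k^2\ge n$ | $(h_1,h_2,h_3)$ | $(h_3,h_4,h_5)$ | $k^3$ |
| (b), $k^2<n$ | $(x_1,h_2)$ | $(x_3,h_4)$ | $nk$ |

Any function of $c(x)$ alone, or of $c'(x)$ alone, has rank at most $k$ across each $J\in\mathfrak J$. In case (a), the side containing the middle mode also contains one of its neighbors, so the other side enters through at most one hash value. In the second row, one side contains at most one of the three hashed modes. In the third row the bound is immediate.

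For uniform $x$, each value of $c$ or $c'$ has probability at most $\alpha=8/K$. Each value of $(c,c')$ has probability at most $\beta=32k/K^2$. Put $\lambda=m\alpha\le Cm/\kappa$. We may assume $\lambda\le1/4$, since otherwise there is nothing to prove.

Let $\Gamma$ be the bipartite multigraph with one edge $\{c(x),c'(x)\}$ for each distinct $x\in\Omega$. An edge lying on no cycle is a *bridge*.

**Fitting the bridges.** Root each component. For a bridge $x$, define $f_x$ on the part of its component that $x$ separates from the root. It equals $+1$ on the color class containing the endpoint of $x$ in that part, and $-1$ on the other class. Set $f_x=0$ elsewhere. Then
$$f_x(c(y))+f_x(c'(y))=1_{y=x}\qquad(y\in\Omega).$$

For a set $\Lambda$ of bridges, put $f=\sum_{x\in\Lambda}\mathcal T(x)f_x$ and $\mathcal Z=f\circ c+f\circ c'$. This tensor equals $\mathcal T$ on $\Lambda$ and vanishes on $\Omega\setminus\Lambda$. It has rank at most $2k$ across each $J\in\mathfrak J$.

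Let $e(x)$ be the number of edges in the component of $x$. That component has at most $e(x)$ non-root vertices, so Cauchy–Schwarz gives
$$\|\mathcal Z\|_F^2\le2\alpha n^d\sum_vf(v)^2\le2\alpha n^d\sum_{x\in\Omega}e(x)^2\,\mathcal T(x)^2.$$

Condition on one draw $x$. An ordered pair of edges in its component can be reached as follows. Follow a trail of $s\ge0$ other draws from an endpoint of $x$. Then follow a trail of $t\ge0$ new draws from one of the at most $s+2$ vertices reached so far. The case $t=0$ accounts for a second edge already used.

Each added draw must contain a prescribed vertex, which contributes a factor at most $\lambda$. Hence
$$\mathrm E[e(x)^2\mid x]\le\sum_{s,t\ge0}2(s+2)\lambda^{s+t}\le C,\qquad \mathrm E\|\mathcal Z\|_F^2\le C\lambda\|\mathcal T\|_F^2.$$

**The remaining edges.** Take $\Lambda$ to be all bridges. The expected number of other edges is at most
$$\sum_{t\ge1}m^{2t}\alpha^{2t-2}\beta\le2m^2\beta=\lambda^2k.$$

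Let $\mathcal X$ equal $\mathcal T$ on $\Omega$ and $\mathcal Z$ elsewhere. Since $m/n^d\le\lambda$, we have $\mathrm E\|\mathcal X\|_F^2\le C\lambda\|\mathcal T\|_F^2$. By Markov's inequality, with probability at least $1-C\lambda$ the norm bound holds and $\mathcal X-\mathcal Z$ has at most $k$ nonzero entries. The ranks are then at most $3k\le\rho/2$.

**Order four.** Only case (a) arises. We use two graphs:

- $\Gamma$, from the maps $(h_1,x_2,h_3)$ and $(h_1,x_4,h_3)$;
- $\Gamma'$, from the maps $(h_2,x_1,h_4)$ and $(h_2,x_3,h_4)$.

Fit the bridges of $\Gamma$, and then the remaining positions that are bridges of $\Gamma'$. The sum of the two tensors has rank at most $4k$ and satisfies the same norm estimate. Since $5k\le\rho/2$, it suffices to show that the expected number of positions lying on a cycle $W$ of $\Gamma$ and a cycle $W'$ of $\Gamma'$ is at most $C\lambda^2k$.

In either graph, each vertex has at most $n$ possible neighbors. The expected number of draws joining two given vertices is at most $4m/(kn)^2\le\lambda/n$. A cycle $W$ of length $2t$ with a marked edge has at most $k^2n^{2t}$ possible vertex sequences. The expected number of such marked cycles is therefore at most $k^2\lambda^{2t}$.

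Suppose $W'\not\subset W$. Then a path of draws outside $W$ joins two of the at most $4t$ vertices that $W$ occupies in $\Gamma'$. This contributes a factor at most
$$(4t)^2\sum_{j\ge1}n^{j-1}(\lambda/n)^j\le Ct^2/k.$$

Suppose $W'\subset W$. Then $t\ge2$, because two positions that are parallel in both graphs coincide. Two edges of $W$ agree in $(h_2,h_4)$. Hence two distinct vertices of $W$ in the same color class have middle coordinates with equal hashes. At most a fraction $Ct^2/k$ of the $k^2n^{2t}$ sequences have this property.

The total is at most $\sum_{t\ge1}Ct^2k\lambda^{2t}\le C\lambda^2k$. ∎

## Appendix C. Proof of Lemma 3

On a plane in directions $p,q$, the tensor $\mathcal T$ has entries $\operatorname{tr}(\mathbf G^{(p)}_a\mathbf L\mathbf G^{(q)}_b\mathbf L')$. The matrices $\mathbf L,\mathbf L'$ are invertible and depend only on the other factors. The plane is therefore a matrix $\mathbf M=\mathbf A\mathbf B^{\mathrm T}$, where the entries of $\mathbf A,\mathbf B\in\mathbb R^{n\times R}$ are algebraically independent. In particular, all its $R\times R$ minors are nonzero.

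**Claim 4.** *Let $\mathbf Y$ have rank at most $R$ and differ from $\mathbf M$ in at most $\delta n^2/2$ entries. Let $I$ and $I'$ be the rows and columns with at most $\delta n$ errors. Then $|I|,|I'|\ge n/2$ and $\mathbf Y=\mathbf M$ on $I\times I'$.*

*Proof.* The size bounds follow by counting. Fix any $S\subset I$ with $|S|=\lfloor n/100\rfloor$, and restrict to rows $S$ and columns $I'$. Let $U$ be the column space of $\mathbf A_S$. Its nonzero vectors have at least $|S|-R+1>2\delta n$ nonzero entries.

Let $W$ be the sum of $U$ and the column space of $\mathbf Y$, and write $\dim W=R+t$. Choose an $R$-dimensional $U'\subset W$ containing the columns of $\mathbf Y$. For $j\in I'$, let $E_j\subset S$ be the error set of column $j$, and let $D_j$ be the space of vectors in $W$ supported on $E_j$. The space $D_j+D_{j'}$ meets $U$ trivially, so
$$\dim(D_j+D_{j'})\le t.\tag{3}$$

Row $j$ of $\mathbf B$ lies in
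$$\{b\in\mathbb R^R:\mathbf A_Sb\in U'+D_j\},$$
a subspace of codimension at least $t-\dim D_j$.

Over $\mathbb Q(\mathbf A)$, the space $W$ is specified by $t|S|$ numbers, and then $U'$ by $tR$ more. All the subspaces just displayed are defined over the resulting field. Comparing transcendence degrees over $\mathbb Q(\mathbf A)$ gives
$$R|I'|\le t(|S|+R)+\sum_{j\in I'}(R-t+\dim D_j).$$
Hence $\sum_j(t-\dim D_j)\le t|I'|/8$. The summands are nonnegative by (3).

Suppose $t>0$. Then at least $n/4$ columns $j$ have $\dim D_j\ge3t/4$. Fix one of them, $j_0$. Choose a set $P\subset S$ of at most $t$ rows such that restriction to $P$ is injective on $D_{j_0}$.

For each of those columns, (3) gives $\dim(D_j\cap D_{j_0})\ge t/2$, so $|P\cap E_j|\ge t/2$. The rows in $P$ thus contain at least $tn/8$ errors. But they contain at most $t\delta n$, a contradiction.

So $t=0$. Each column of $\mathbf Y-\mathbf M$ then lies in $U$ and has at most $\delta n$ nonzero entries, so it vanishes. As $S$ was arbitrary, the claim follows. ∎

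Part (a) of Lemma 3 is immediate from Claim 4.

Part (b) is similar in spirit to the analysis of plane tests for product codes [17]. For a set $F$ of modes, let $[x]_F$ be the set of positions agreeing with $x$ outside $F$. Fix $x\in E$. We show that for each $t\le d$ there is $F\subset[t]$ with $|F|\ge t-1$ such that $E$ has density at least $(\delta/6)^{t-1}$ in $[x]_F$.

For $t=1$, take $F=\emptyset$. To pass from $t$ to $t+1$, keep $F$ if $F=[t]$. Otherwise $F=[t]\setminus\{p\}$ for some $p$. For each $y\in E\cap[x]_F$, Claim 4 shows that $E$ has density at least $\delta/2$ in $[y]_Q$, where $Q$ is one of
$$\{p\},\qquad\{t+1\},\qquad\{p,t+1\}.$$
One choice of $Q$ works for at least a third of these $y$. The sets $[y]_Q$ with $y\in[x]_F$ partition $[x]_{F\cup Q}$. Replacing $F$ by $F\cup Q$ therefore retains at least a fraction $\delta/6$ of the density.

At $t=d$, the set $[x]_F$ is either a slice or all of $[n]^d$. The hypothesis excludes the latter. ∎
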